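\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Om}{{\bm\Omega}}
\newcommand{\De}{{\bm\Delta}}

\begin{document}

\title{On Consistency of Graph Learning From Multi-Attribute Gaussian Time Series: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized likelihood estimation of the inverse power spectral density of a high-dimensional multi-attribute Gaussian time series is revisited. A recent theorem of Tugnait bounds the Frobenius error under sparse-group lasso, log-sum and SCAD penalties. We give a short, self-contained proof with the same constants and the same probability. One scalar inequality for $x-\ln(1+x)$ replaces both the matrix Taylor expansion and the imported tail bound of the original proof, and one calculation covers all the penalties. The printed theorem needs a correction, because it overlooks the penalty on entries joining two attributes of the same node. For lasso and log-sum we therefore add one condition. It is implied by an edge count that the original proof uses tacitly, and it holds for every graph without isolated nodes. An example shows that the theorem is false without the condition, and that the condition has the right order.
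\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{C}{onditional} independence graphs record which components of a time series remain dependent once all other components are known. For a stationary Gaussian series, a missing edge corresponds to a block of the inverse power spectral density (PSD) that vanishes at all frequencies \cite{Dahlhaus}. In the multi-attribute model each of $p$ nodes carries $m$ scalar series, so these blocks are $m\times m$.

Tugnait \cite{T25} estimates the inverse PSD at $M$ frequencies by minimizing a negative log-likelihood with element-wise and group-wise penalties. The main result, \cite[Theorem 1]{T25}, places a local minimizer within an explicit distance of the truth with high probability. The uniqueness and graph recovery theorems of \cite{T25} are deduced from it. Our aim is a simpler proof of this result.

\subsection{RELATED WORK}
The proof in \cite{T25} uses the method of Rothman et al.\ \cite{Rothman}, which Lam and Fan \cite{LamFan} extended to non-convex penalties. The same method is used for single-attribute series in \cite{T22} and for i.i.d.\ multi-attribute data in \cite{T25b}. One quotes a tail bound for the sample covariance, expands the log-determinant to second order, and shows that the objective on a small sphere exceeds its value at the center. The general theories of \cite{Negahban,Loh} likewise take a curvature bound and a tail bound as separate inputs. The later paper \cite{T26} studies a different, time-domain objective.

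Our ingredients are classical, although we prove all that we use. The two-sided bound (\ref{two}) is the self-concordance inequality for the log-determinant \cite[Sec.\ 4.1]{Nesterov}; related bounds are applied to penalized likelihood in \cite{Bach,Kakade}. Markov's inequality for a likelihood ratio is a form of Chernoff's method. It underlies the risk bounds of \cite{BarronCover}, which are developed for Gaussian graphical models in \cite{Chatterjee}. Bounds for the graphical lasso in Kullback--Leibler loss are given in \cite{Zhuang}. The cancellation of noise by the penalty off the true support is as in \cite{Rothman,Negahban}, and the use of the flat part of SCAD is as in \cite{FanLi,LamFan}.

\subsection{OUR CONTRIBUTIONS}
We observe that the curvature bound and the tail bound are the two halves of one elementary estimate of the Kullback--Leibler divergence. Its lower half holds on the whole positive definite cone, so neither a sphere argument nor convexity is needed. Its upper half gives the tail bound, because a likelihood ratio has mean one. The proof of Theorem 1 uses no outside lemma.

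We also show in Theorem 2 that \cite[Theorem 1]{T25} fails for certain very sparse graphs when the tuning parameter is at the top of its permitted range. Theorem 1 carries an extra condition, (\ref{C}), for this reason. It covers every case in which the edge count used in \cite{T25} is valid, and others as well (Remark 1).

\subsection{OUTLINE AND NOTATION}
Secs.\ \ref{SM} and \ref{PLL} recall the model and the estimator. Sec.\ \ref{TA} states and discusses Theorems 1 and 2, which are proved in the two appendices.

We write $[p]=\{1,\dots,p\}$ and $\iota=\sqrt{-1}$. Conjugation, transposition and conjugate transposition are marked by $\ast$, $\top$ and $H$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The $i$th coordinate vector is ${\bm e}_i$, and $|B|$ is the size of a set $B$. The proper complex Gaussian law with mean zero and covariance ${\bm S}$ is ${\cal N}_c({\bm 0},{\bm S})$.

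\section{SYSTEM MODEL}\label{SM}
Let ${\bm x}(t)\in\mathbb{R}^{mp}$, $mp\ge2$, stack the $m$ attributes of each of the $p$ nodes, and let ${\bm S}_x(f)$ be its PSD. From $n$ samples form the discrete Fourier transform (DFT)
\[
 {\bm d}_x(f)=n^{-1/2}\sum_{t=0}^{n-1}{\bm x}(t)e^{-\iota2\pi ft}.
\]
Let $K=2m_t+1$ and $M=\lfloor(n/2-m_t-1)/K\rfloor$. For $k\in[M]$ and $|\ell|\le m_t$, put $\tilde f_k=((k-1)K+m_t+1)/n$ and $\tilde f_{k,\ell}=\tilde f_k+\ell/n$. The first two assumptions of \cite{T25} are as follows.
\begin{itemize}
\item[(A1)] The series is Gaussian and stationary, with mean zero and absolutely summable covariances.
\item[(A2)] ${\bm S}_x(\tilde f_{k,\ell})={\bm S}_x(\tilde f_k)$ for all $k$ and $\ell$.
\end{itemize}
Under (A1)-(A2), \cite{T25} takes the limiting law of the DFT \cite[Theorem 4.4.1]{Brillinger} as its joint law:
\begin{equation}\label{law}
 {\bm d}_x(\tilde f_{k,\ell})\sim{\cal N}_c\big({\bm0},{\bm S}_x(\tilde f_k)\big),\ \text{independently over }k,\ell .
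\end{equation}
We read (A1)-(A2) in the same way, as including (\ref{law}); see Remark 3.

\subsection{PROBLEM FORMULATION}
The parameter consists of $M$ Hermitian positive definite matrices ${\bm\Phi}_k$ of order $mp$, with true values ${\bm S}_x^{-1}(\tilde f_k)$. We store them as one block-diagonal matrix $\Om=\mathrm{diag}({\bm\Phi}_1,\dots,{\bm\Phi}_M)$, with true value $\Om_0$. (They are placed side by side in \cite{T25}, which gives the same Frobenius norm.) Throughout, $\Om$ and its perturbations $\De$ are Hermitian and have this block form. Let ${\bm S}_0=\Om_0^{-1}$, and let $\hat{\bm S}$ be block-diagonal with blocks
\[
 \hat{\bm S}_k=\frac1K\sum_{|\ell|\le m_t}{\bm d}_x(\tilde f_{k,\ell}){\bm d}_x^H(\tilde f_{k,\ell}).
\]
At parameter $\Om$, the vectors in (\ref{law}) have joint density
\begin{equation}\label{pdf}
 \pi^{-mpKM}e^{-K{\cal L}(\Om)},\quad {\cal L}(\Om)=\tr(\hat{\bm S}\Om)-\ln\det\Om .
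\end{equation}

\section{PENALIZED NEGATIVE LOG-LIKELIHOOD}\label{PLL}
A \emph{position} is an ordered pair $(i,j)$ of indices in the same frequency block; there are $(mp)^2M$ of them. For $q,\ell\in[p]$, the \emph{group} $B_{q\ell}$ consists of the $m^2M$ positions whose row belongs to node $q$ and whose column belongs to node $\ell$. For a set $B$ of positions, $\Om_B$ is the vector of the corresponding entries. Given $\alpha\in[0,1]$, the objective of \cite{T25}, defined for $\Om\succ{\bm0}$, is
\begin{align*}
 \bar{\cal L}(\Om)&={\cal L}(\Om)+\alpha P_e(\Om)+(1-\alpha)P_g(\Om),\\
 P_e(\Om)&=\sum_{i\ne j}\rho_\lambda(|\Omega_{ij}|),\\
 P_g(\Om)&=m\sqrt M\sum_{q\ne\ell}\rho_\lambda(\|\Om_{B_{q\ell}}\|).
\end{align*}
For $v\ge0$, the function $\rho_\lambda(v)$ is one of the following.
\begin{itemize}
\item {\it Lasso}: $\lambda v$.
\item {\it Log-sum} \cite{Candes}: $\lambda\epsilon\ln(1+v/\epsilon)$, where $\epsilon>0$.
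\item {\it SCAD} \cite{FanLi}: $\lambda v$ for $v\le\lambda$, $\frac{2a\lambda v-v^2-\lambda^2}{2(a-1)}$ for $\lambda<v<a\lambda$, and $\frac{(a+1)\lambda^2}{2}$ for $v\ge a\lambda$, where $a>2$.
\end{itemize}

\section{THEORETICAL ANALYSIS}\label{TA}
All quantities may depend on $n$. We argue at a fixed $n$ and mostly omit it from the notation. The remaining assumptions of \cite{T25} are these.
\begin{itemize}
\item[(A3)] The true graph has at most $s$ edges, $s\ge1$. An edge is an unordered pair of distinct nodes whose $m\times m$ block in ${\bm S}_x^{-1}(f)$ is not identically zero.
\item[(A4)] For all $f$, the eigenvalues of ${\bm S}_x(f)$ lie in $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$.
\end{itemize}
Fix $\tau>2$, let $\sigma=\max_{i,f}[{\bm S}_x(f)]_{ii}$, and define, as in \cite{T25},
\begin{align*}
 N_0&=2\ln\big(16(mp)^\tau M\big),\\
 C_0&=80\,\sigma\sqrt{N_0/\ln(mp)},\\
 R&=8(1+m)C_0/\beta_{\min}^2,\\
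 r_n&=\sqrt{M(mp+m^2s)\ln(mp)/K},\\
 \lambda_\ell&=2C_0\sqrt{\ln(mp)/K},\\
 \lambda_{u1}&=(1+m)C_0r_n/(m\sqrt{Ms}).
\end{align*}
Finally, let $w$ be the number of nonzero off-diagonal entries of $\Om_0$ in the within-node groups $B_{11},\dots,B_{pp}$. Thus $w\le m(m-1)pM$.

{\it THEOREM 1 (Local Consistency)}. Assume (A1)-(A4), $K>N_0$ and $Rr_n\le0.1/\beta_{\min}$. Assume also
\begin{itemize}
\item[(i)] for lasso: $\lambda_\ell\le\lambda\le\lambda_{u1}$;
\item[(ii)] for SCAD: $\lambda=\max(Rr_n,\lambda_{u1})$, and every nonzero entry of $\Om_0$ has modulus at least $(a+1)\lambda$;
\item[(iii)] for log-sum: $\lambda_\ell\le\lambda\le\lambda_{u1}$ and $Rr_n\le\epsilon$.
\end{itemize}
In cases (i) and (iii), suppose that
\begin{equation}\label{C}
 \alpha\lambda\sqrt w\le\sqrt2\,(1+m)C_0r_n .
\end{equation}
Then, with probability greater than $1-(mp)^{2-\tau}$, the function $\bar{\cal L}$ has a local minimizer $\hat\Om$ with
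\begin{equation}\label{main}
 \|\hat\Om-\Om_0\|_F\le Rr_n .
\end{equation}
For lasso, $\hat\Om$ is a global minimizer, and every global minimizer obeys (\ref{main}). $\quad\bullet$

Appendix \ref{app1} contains the proof.

{\it REMARK 1}. Apart from (\ref{C}), this is \cite[Theorem 1]{T25}, with its sample size thresholds $N_1,\dots,N_4$ written as the inequalities that define them. Since $\lambda\le\lambda_{u1}$, condition (\ref{C}) is automatic when
\begin{equation}\label{auto}
 \alpha^2w\le2m^2Ms .
\end{equation}
This includes $m=1$, $\alpha=0$, and $s\ge\alpha^2p/2$. The last case covers every graph without isolated nodes, and reads $s\ge p/800$ for the value $\alpha=0.05$ used in \cite{T25}. Condition (\ref{C}) also holds for every graph when $\alpha\lambda\le2\lambda_\ell$, because $8(m-1)\le(1+m)^2$.

The proof in \cite{T25} bounds an $\ell_1$ norm on the off-diagonal support of the inverse PSD by $\sqrt{m^2s}$ times the Frobenius norm. That step presumes that the support has at most $m^2s$ entries, which (A3) does not guarantee, since it says nothing about within-node entries. When the presumption is true, $w\le m^2Ms$ and (\ref{auto}) holds. $\quad\Box$

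The next result, proved in Appendix \ref{app2}, shows that (\ref{C}) cannot be dropped.

{\it THEOREM 2}. Let $m=2$, $s=1$ and $\alpha>0$. Let the ${\bm x}(t)$ be i.i.d.\ zero-mean Gaussian with covariance ${\bm I}_p\otimes\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, and take $\beta_{\min}=1$. Put $g=1$ for lasso and $g=\epsilon/(\epsilon+1/2)$ for log-sum. Suppose that $K>N_0$, $Rr_n\le0.1$ and
\begin{equation}\label{fail}
 g\,\alpha\lambda\sqrt w>121\,(1+m)C_0r_n .
\end{equation}
Then, with probability greater than $1-(2p)^{2-\tau}$, no local minimizer obeys (\ref{main}). In particular, parts (i) and (iii) of Theorem 1 are false if (\ref{C}) is omitted. $\quad\bullet$

{\it REMARK 2}. Our proof still gives a bound when (\ref{C}) fails. For lasso or log-sum, let $K>N_0$, $\lambda\ge\lambda_\ell$ and
\[
 c=\tfrac12\lambda_\ell\,m\sqrt{M(p+2s)}+\lambda\big(m\sqrt{2Ms}+\alpha\sqrt w\big).
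\]
If $2c<\beta_{\min}$, then (\ref{key}) below yields the conclusion of Theorem 1 with radius $2c/(\beta_{\min}(\beta_{\min}-2c))$ in place of $Rr_n$. For log-sum this radius must be less than $\epsilon$. $\quad\Box$

{\it REMARK 3}. Some assumption such as (\ref{law}) is needed, here and in \cite{T25}. Take $m=s=1$, $p=3$ and ${\bm x}(t)={\bm v}(t)+\frac12{\bm v}(t-n)$, where ${\bm v}$ is standard Gaussian white noise. The PSD lies between $\frac14{\bm I}$ and $\frac94{\bm I}$, and equals $\frac94{\bm I}$ at every DFT frequency. Yet the $n$ observations are i.i.d.\ with covariance $\frac54{\bm I}$. By Theorem 1 applied to that white sequence, the lasso estimate with $\lambda=\lambda_\ell$ approaches $\frac45{\bm I}$ rather than $\frac49{\bm I}$ as $Rr_n\to0$.

We use (\ref{law}) only to bound the probability of the event (\ref{event}); the rest of the proof is deterministic. Entrywise bounds that account for the finite-sample bias of $\hat{\bm S}$ can be found in \cite{Sun}. $\quad\Box$

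{\it REMARK 4}. The two proofs of Theorem 1 compare as follows.
\begin{itemize}
\item[(i)] For curvature, \cite{T25} imports from \cite{T22} a Taylor formula in Wirtinger calculus and a bound on its Kronecker-product remainder. We use the left half of (\ref{two}).
\item[(ii)] For the noise, \cite{T25} imports a tail lemma from \cite{T22}. We use the right half of (\ref{two}) and Markov's inequality. The resulting threshold is smaller by a factor of more than 37.
\item[(iii)] For the penalties, \cite{T25} makes four calculations: element-wise and group-wise, first for lasso and log-sum and then for SCAD. We make one.
\item[(iv)] To localize, \cite{T25} works on a sphere, and needs convexity for the global claim. We bound directly the set where $\bar{\cal L}(\Om)\le\bar{\cal L}(\Om_0)$, which gives the local and global claims together. $\quad\Box$
\end{itemize}

\section{CONCLUSIONS}
The consistency theorem of \cite{T25} was derived from one scalar inequality together with the Markov and Cauchy--Schwarz inequalities. A condition on the within-node entries was identified, and the theorem was shown to fail without it. The condition is vacuous for single-attribute models and for the pure group penalty, and it is not needed for SCAD.

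\section*{APPENDIX}
\subsection{PROOF OF THEOREM 1}\label{app1}
Write ${\bm E}=\hat{\bm S}-{\bm S}_0$, $\beta=\beta_{\min}$, and
\begin{align*}
 \delta&=\lambda_\ell/2=80\sigma\sqrt{N_0/K},\\
 A&=(1+m)C_0r_n=(1+m)\,\delta\sqrt{M(mp+m^2s)} .
\end{align*}
Then $Rr_n=8A/\beta^2$ and $\lambda_{u1}=A/(m\sqrt{Ms})\ge2\delta$.

Given $\De$, let ${\bm S}_0^{1/2}\De{\bm S}_0^{1/2}$ have eigenvalues $x_i$ and Frobenius norm $\xi$, so that $\sum_ix_i^2=\xi^2$. We have $\Om_0+\De\succ{\bm0}$ exactly when all $x_i>-1$, and then
\begin{equation}\label{id}
 {\cal L}(\Om_0+\De)-{\cal L}(\Om_0)=\tr({\bm E}\De)+D,
\end{equation}
where $D=\sum_i\big(x_i-\ln(1+x_i)\big)$. Since $x-\ln(1+x)=x^2\int_0^1\frac{v\,dv}{1+vx}$ and $|x_i|\le\xi$,
\begin{equation}\label{two}
 \frac{\xi^2}{2(1+\xi)}\le D\le\frac{\xi^2}{2(1-\xi)},
\end{equation}
where only the upper bound requires $\xi<1$.

{\it Step 1: The noise}. We show that, with probability greater than $1-(mp)^{2-\tau}$,
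\begin{equation}\label{event}
 \max_{i,j}|E_{ij}|\le\delta .
\end{equation}
Let $u=\frac12\sqrt{N_0/K}<\frac12$. For a position $(i,j)$ and $\omega\in\{\pm1,\pm\iota\}$, take
\[
 \De=-\frac{u}{2\sigma}\big(\omega\,{\bm e}_j{\bm e}_i^\top+\omega^\ast{\bm e}_i{\bm e}_j^\top\big).
\]
Each column of ${\bm S}_0^{1/2}$ has squared norm at most $\sigma$, so $\xi\le u$. Hence $\Om_0+\De\succ{\bm0}$, and $D\le u^2$ by (\ref{two}). By (\ref{pdf}) and (\ref{id}), the likelihood ratio of $\Om_0+\De$ to $\Om_0$ is
\[
 \exp\Big(K\Big[\frac u\sigma\,\mathrm{Re}(\omega E_{ij})-D\Big]\Big).
\]
It has mean one, and it is at least $e^{2Ku^2}=16(mp)^\tau M$ when $\mathrm{Re}(\omega E_{ij})\ge3\sigma u$. Apply Markov's inequality and sum over the $4(mp)^2M$ choices of $(i,j,\omega)$. Outside an event of probability at most $\frac14(mp)^{2-\tau}$, every entry satisfies $|E_{ij}|\le3\sqrt2\,\sigma u<160\sigma u=\delta$. From now on assume (\ref{event}).

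{\it Step 2: The penalty}. Let $(b,\kappa)$ be $(\infty,\lambda)$ for lasso, $(\epsilon,\lambda)$ for log-sum, and $(\lambda,0)$ for SCAD. In each case $Rr_n\le b$, and $\rho_\lambda(v)\ge\lambda v/2\ge\delta v$ for $0\le v\le b$. Let $\Om=\Om_0+\De\succ{\bm0}$ with $t=\|\De\|_F\le b$.

Let $P$ be either $P_e$ or $P_g$. Partition the positions into \emph{cells}: single positions for $P_e$, and groups for $P_g$. In both cases
\[
 P(\Om)=\sum_{B\text{ penalized}}\sqrt{|B|}\,\rho_\lambda(\|\Om_B\|),
\]
where a cell is \emph{penalized} if it contains no diagonal position. Call $B$ \emph{active} if $(\Om_0)_B\ne{\bm0}$, and put $h_B=\sqrt{|B|}\,\|\De_B\|$. By (\ref{event}) and Cauchy--Schwarz, $\tr({\bm E}\De)\ge-\delta\sum_Bh_B$. The cells contribute to $P(\Om)-P(\Om_0)$ as follows.
\begin{itemize}
\item An inactive cell is penalized, because $\Om_0$ has a positive diagonal. It contributes $\sqrt{|B|}\,\rho_\lambda(\|\De_B\|)\ge\delta h_B$.
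\item An active penalized cell contributes at least $-\kappa h_B$. For lasso and log-sum, this holds because $\rho_\lambda$ is $\lambda$-Lipschitz. For SCAD, both $\|(\Om_0)_B\|$ and $\|\Om_B\|$ are at least $(a+1)\lambda-t\ge a\lambda$, where $\rho_\lambda$ is constant.
\end{itemize}
The inactive cells thus cancel their share of the noise:
\[
 \tr({\bm E}\De)+P(\Om)-P(\Om_0)\ge-\delta\sum_{\text{active}}h_B-\kappa\!\!\sum_{\substack{\text{active,}\\\text{penalized}}}\!\!h_B .
\]
By Cauchy--Schwarz, a sum of $h_B$ over cells covering $N$ positions is at most $t\sqrt N$. By (A3), the first sum covers at most $m^2M(p+2s)$ positions. The second covers at most $2m^2Ms$ for $P_g$, and at most $2m^2Ms+w$ for $P_e$.

Average the inequalities for $P_e$ and $P_g$ with weights $\alpha$ and $1-\alpha$. Then use (\ref{id}), the lower bound in (\ref{two}), which increases with $\xi$, and $\xi\ge\beta t$. This gives
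\begin{equation}\label{key}
 \bar{\cal L}(\Om)-\bar{\cal L}(\Om_0)\ge\frac{\beta^2t^2}{2(1+\beta t)}-ct,
\end{equation}
where
\[
 c=\delta m\sqrt{M(p+2s)}+\kappa m\sqrt{2Ms}+\kappa\alpha\sqrt w .
\]
The first term of $c$ is at most $A/\sqrt2$, since $(1+m)^2\ge4m$. The second is at most $\sqrt2A$, since $\kappa\le\lambda_{u1}$. The third is at most $\sqrt2A$, by (\ref{C}) or because $\kappa=0$. Hence $c\le3.6A=0.45\beta^2Rr_n$.

{\it Step 3: The minimizer}. Consider the set
\[
 {\cal C}=\{\Om\succ{\bm0}:\ \|\Om-\Om_0\|_F\le b,\ \bar{\cal L}(\Om)\le\bar{\cal L}(\Om_0)\},
\]
which contains $\Om_0$. For $\Om\in{\cal C}$, (\ref{key}) and $\beta Rr_n\le0.1$ give
\[
 t\le0.9Rr_n(1+\beta t)\le0.9Rr_n+0.09\,t,
\]
so $t<Rr_n\le b$. Thus ${\cal C}$ is bounded. It is also closed, because $\bar{\cal L}$ is continuous and tends to $+\infty$ as $\Om$ tends to a singular matrix. So $\bar{\cal L}$ attains its minimum over ${\cal C}$ at some $\hat\Om$, which obeys (\ref{main}).

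By the definition of ${\cal C}$, this point minimizes $\bar{\cal L}$ over all $\Om\succ{\bm0}$ with $\|\Om-\Om_0\|_F\le b$. It is interior to that set, hence a local minimizer. For lasso $b=\infty$, so $\hat\Om$ is a global minimizer, and every global minimizer lies in ${\cal C}$. $\quad\blacksquare$

\subsection{PROOF OF THEOREM 2}\label{app2}
The series is white, so (\ref{law}) is exact and (A1)-(A4) hold. We have $\|{\bm S}_0\|=3$ and $\Om_0\succeq\frac13{\bm I}$. There are $w=2pM$ within-node off-diagonal entries of $\Om_0$, all equal to $-\frac13$. In the notation of Appendix \ref{app1}, $Rr_n=8A$ and $\delta\sqrt w\le A$. Step 1 needs only $K>N_0$, so we may work on the event (\ref{event}).

Suppose that a local minimizer $\hat\Om$ obeys (\ref{main}). As $Rr_n\le0.1$, we have $\|\hat\Om^{-1}\|\le5$, and therefore
\[
 \|\hat\Om^{-1}-{\bm S}_0\|_F=\|\hat\Om^{-1}(\Om_0-\hat\Om){\bm S}_0\|_F\le15Rr_n=120A .
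\]
At each of the $w$ positions above, $0<|\hat\Omega_{ij}|<\frac12$. The objective is differentiable in that entry (varied together with its conjugate), and $P_g$ does not involve it. Stationarity gives
\[
 \big|[\hat\Om^{-1}-\hat{\bm S}]_{ij}\big|=\alpha\rho_\lambda'(|\hat\Omega_{ij}|)\ge g\alpha\lambda .
\]
Taking the Euclidean norm over these positions yields $g\alpha\lambda\sqrt w\le120A+\delta\sqrt w\le121A$. This contradicts (\ref{fail}).

For the last assertion, fix $\tau=3$ and $p>2(121/(g\alpha))^2$. Take $\lambda=\lambda_{u1}=A/(2\sqrt M)$. Then $g\alpha\lambda\sqrt w=g\alpha A\sqrt{p/2}$, so (\ref{fail}) holds. As in \cite{T25}, let $K$ and $M$ be of orders $n^\gamma$ and $n^{1-\gamma}$, with $\frac12<\gamma<1$. Then $N_0/K\to0$ and $Rr_n\to0$. For large $n$, every hypothesis of parts (i) and (iii) of Theorem 1 holds except (\ref{C}), while the conclusion has probability less than $1/(2p)$. $\quad\blacksquare$

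\end{document}
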